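# Generalized Deconvolution with Independent Martingale Difference Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear factor models with known loadings, in which the factors are mutually independent sequences of shocks with finite variances. Within a sequence, shocks need only be martingale differences, so their volatility may depend on their own past in any way. We assume that joint characteristic functions have no real zeros. We also impose a timing condition, which holds when each scalar shock first moves the observed outcome at its own date. The joint distributions of the sequences are then identified throughout the model if and only if the covariance matrix of the data identifies the shock variances. This is the rank condition that Bonhomme and Robin (2008) use for fully independent shocks. A minimum distance estimator converges at a polynomial rate when third moments are bounded and characteristic functions have polynomial lower bounds. We also show that, given enough periods, any number of independent ARCH(1) factors are identified from their sum alone, provided they have distinct coefficients, zero-free characteristic functions, and densities that are positive near zero.

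**JEL codes:** C14, C23.

**Keywords:** Factor models, deconvolution, conditional heteroskedasticity, martingale differences, earnings dynamics.

## 1 Introduction

This paper is about linear factor models $Y=A_1X_1+\dots+A_KX_K$, where $Y$ stacks $L$ measurements, the matrices $A_k$ are known, and each latent factor $X_k$ is a finite sequence of shocks with finite variances. The $K$ sequences are independent of one another. Inside a sequence, we only require each shock to have mean zero given the earlier ones. Our main result is that, under a timing condition and for zero-free characteristic functions, the joint distribution of each sequence is identified as soon as the covariances of $Y$ identify the shock variances.

The leading application is to earnings, which are usually decomposed into components of different persistence. The covariance methods of Abowd and Card (1989) recover the variances of the shocks and only need them to be uncorrelated. To recover entire distributions, Bonhomme and Robin (2008), building on Kotlarski (1967), Li and Vuong (1998) and Székely and Rao (2000), assume that all shocks are independent. So do Hu, Moffitt and Sasaki (2019). This excludes the persistence in volatility that Meghir and Pistaferri (2004) find in both permanent and transitory shocks. Bonhomme and Robin close their paper by asking about identification and estimation under conditional heteroskedasticity. We answer this question when each factor has its own volatility process, which is left unspecified.

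Several departures from independence have been studied. Schennach (2004) and Cunha, Heckman and Schennach (2010) use mean independence in models with repeated measurements. The closest work in method is Ben-Moshe (2018), who identifies joint distributions of dependent factors from derivatives of the log characteristic function, under rank conditions on the loadings. Unrestricted dependence is too much for the permanent-transitory model, however: section 2 shows that even serially uncorrelated shocks are not identified there.

Another line of work models the dependence. Botosaru and Sasaki (2018) identify conditional heteroskedasticity in the persistent component. Almuzara (2020) and Botosaru (2023) study heterogeneity in shock variances. Arellano, Blundell and Bonhomme (2017) and Gassiat, Le Corff and Lehéricy (2020) separate one Markov process from serially independent noise, under completeness and light-tail conditions, respectively. These two papers allow for nonlinear conditional means, which we do not. Balke, Bonhomme and Lamadon (2026) estimate flexible parametric models that combine several of these features.

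We are not aware of a result that allows for any number of components and leaves the volatility dynamics of all of them free. The obstacle is that the Hessian of the log characteristic function of a factor is no longer diagonal. The linear system that Bonhomme and Robin invert then has too many unknowns. We show that, on a nested family of subspaces, each extra unknown either vanishes or is a derivative along the preceding subspace. The linear system thus becomes a Cauchy problem for partial differential equations with constant coefficients, and Holmgren's uniqueness theorem carries identification from one date to the next. No Markov, stationarity or completeness assumption is used, and no moment beyond the second.

We obtain two further results. First, although such Cauchy problems can be severely ill-posed, a minimum distance estimator converges at a polynomial rate when third moments are bounded and characteristic functions have polynomial lower bounds. We do not find the optimal exponent. Second, heteroskedasticity can replace the rank condition. Independent ARCH(1) factors with distinct coefficients, zero-free characteristic functions and densities positive near zero are identified from one measurement per period, given enough periods.

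Section 2 contains the identification results. Section 3 defines the estimator, and section 4 studies its convergence. Section 5 applies the results to models of earnings, and section 6 concludes. Proofs are collected in the appendix.

## 2 Identifying restrictions

### 2.1 Model and assumptions

The model is

$$Y=\sum_{k=1}^K A_kX_k=\sum_{k=1}^K\sum_{s=1}^T A_{ks}\varepsilon_{ks}. \tag{1}$$

It has three ingredients:

1. $Y$ is an observed random vector in $\mathbb R^L$.
2. Factor $X_k$ stacks the shocks $\varepsilon_{k1},\dots,\varepsilon_{kT}$, where $\varepsilon_{ks}\in\mathbb R^{d_{ks}}$. We allow $d_{ks}=0$, meaning that the factor receives no shock at date $s$.
3. $A_k=[A_{k1},\dots,A_{kT}]$ is a known matrix.

Shocks at the end of a panel often cannot be told apart. We therefore fix $S\le T$ and seek the distribution of $X_k^S=(\varepsilon_{k1},\dots,\varepsilon_{kS})$ for each $k$. A *specification* is a list of distributions for $X_1,\dots,X_K$.

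**Assumption A1** *The factors are mutually independent and have finite variances. For all $k$ and $s$, $\mathbb E[\varepsilon_{ks}\mid\varepsilon_{k1},\dots,\varepsilon_{k,s-1}]=0$.*

**Assumption A2** *The characteristic function $\varphi_k$ of each $X_k$ has no real zeros.*

Assumption A2 bears on joint characteristic functions, so it needs to be checked in models with volatility dynamics.

**Lemma 1** *Let $Z_1,\dots,Z_T$ be independent standard normals, and let*

$$\varepsilon_s=(\xi_sh_s)^{1/2}Z_s,\qquad h_s=\omega_s+\sum_{j<s}c_{sj}\varepsilon_j^2,$$

*where the nonnegative array $(\xi,\omega,c)$ has any distribution and is independent of $Z$.*

*(i) The characteristic function $\varphi$ of $(\varepsilon_1,\dots,\varepsilon_T)$ is strictly positive.*

*(ii) If $(\omega,c)$ is nonrandom and $\Pr(\max_s\xi_s\le w)\ge c_0w^\gamma$ on $(0,1]$ for some $c_0,\gamma>0$, then $\varphi(\tau)\ge c_1(1+|\tau|)^{-2\gamma}$ for some $c_1>0$.*

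Part (i) covers ARCH and GARCH models with normal, Student, Laplace or other normal scale mixture innovations. It also covers individual effects in variances, and stochastic volatility without leverage. Part (ii) covers Laplace innovations, for which the $\xi_s$ are independent exponentials.

The remaining assumptions concern the loadings only.

**Assumption A3 (timing)** *There are subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_S\subseteq\mathbb R^L$ such that, for all $k$ and $1\le s\le S$, $A_{ks}^{\mathrm T}$ maps $V_s$ onto $\mathbb R^{d_{ks}}$, and $A_{kr}^{\mathrm T}$ vanishes on $V_s$ for every $r>s$.*

In a panel, let $V_s$ consist of the vectors supported on the first $s$ periods. With scalar shocks, A3 then holds if each shock leaves earlier outcomes unaffected and has a nonzero effect at its own date.

**Assumption A4 (rank)** *If symmetric matrices $\Sigma_{ks}$ satisfy $\sum_{k}\sum_{s\le T}A_{ks}\Sigma_{ks}A_{ks}^{\mathrm T}=0$, then $\Sigma_{ks}=0$ for all $k$ and all $s\le S$.*

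Under A1, $\operatorname{Var}(Y)=\sum_{k,s}A_{ks}\operatorname{Var}(\varepsilon_{ks})A_{ks}^{\mathrm T}$. So A4 says that covariances identify the date-specific shock variances up to date $S$. With scalar shocks and $S=T$, it is the requirement that the matrix $Q$ of Bonhomme and Robin (2008) have full column rank. Their model is the case $S=T=1$, where A3 follows from A4.

**Example 1** In the permanent-transitory model,

$$Y_s=P_s+\varepsilon_{2s},\qquad P_s=\varepsilon_{11}+\dots+\varepsilon_{1s},\qquad s=1,\dots,T,$$

the first permanent shock includes the individual effect. We have $\operatorname{Cov}(Y_s,Y_{s+1})=\operatorname{Var}(P_s)$, so A3 and A4 hold with $S=T-1$.

**Example 2** More generally, let

$$Y_s=\sum_{k=1}^K\sum_{j=1}^s\psi_{k,s-j}\,\varepsilon_{kj},\qquad \psi_{k0}=1.$$

Assumption A3 holds. If the $K$ impulse responses $(\psi_{k0},\dots,\psi_{kH})$ are linearly independent, A4 holds with $S=T-H$. Indeed, suppose that $s\le S$ is the first date with some $\Sigma_{ks}\ne0$. Row $s$ of the equation in A4 gives $\sum_k\Sigma_{ks}\psi_{kh}=0$ for $0\le h\le H$, a contradiction.

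### 2.2 Restrictions on cumulant generating functions

Assume A3 and A4. Take two specifications that satisfy A1 and A2, and mark the second with tildes. Let $\kappa_k$ and $\kappa_Y$ be the continuous logarithms of the characteristic functions of $X_k$ and $Y$, equal to zero at the origin. They are twice continuously differentiable. With $\delta_k=\kappa_k-\tilde\kappa_k$ and $\Delta=\kappa_Y-\tilde\kappa_Y$, independence gives $\Delta(t)=\sum_k\delta_k(A_k^{\mathrm T}t)$. We do not yet set $\Delta=0$, because the same equations are needed in section 4.

Let $g_{kj}(t)$ be block $j$ of the gradient of $\delta_k$, and $H_{kjr}(t)$ block $(j,r)$ of its Hessian, both evaluated at $A_k^{\mathrm T}t$. Write $\nabla^2$ for the Hessian and $\partial_u$ for the derivative along a vector $u$. Then

$$\nabla^2\Delta=\sum_k\sum_{j,r}A_{kj}H_{kjr}A_{kr}^{\mathrm T},\qquad \partial_ug_{kj}=\sum_rH_{kjr}A_{kr}^{\mathrm T}u. \tag{2}$$

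With independent shocks, $H_{kjr}=0$ for $j\ne r$, and A4 inverts the first equation. Here we fix $s\le S$, restrict $t$ to $V_s$, and treat three kinds of blocks in turn.

**Later shocks.** For $t\in V_s$, the variable $e^{it^{\mathrm T}A_kX_k}$ depends only on shocks up to date $s$. By A1,

$$\mathbb E\big[\varepsilon_{kr}e^{it^{\mathrm T}A_kX_k}\big]=0\ \text{ if }r>s,\qquad \mathbb E\big[\varepsilon_{kj}\varepsilon_{kr}^{\mathrm T}e^{it^{\mathrm T}A_kX_k}\big]=0\ \text{ if }r>\max(j,s).$$

Hence, on $V_s$,

$$g_{kr}=0\ \text{ if }r>s,\qquad H_{kjr}=0\ \text{ if }r>\max(j,s). \tag{3}$$

This also holds for $s=0$.

**Earlier shocks.** For each $k$,

$$t\mapsto(A_{k1}^{\mathrm T}t,\dots,A_{ks}^{\mathrm T}t)\quad\text{maps }V_s\text{ onto }\mathbb R^{d_{k1}+\dots+d_{ks}}. \tag{4}$$

This follows from A3 by induction. One matches the last block with a vector in $V_s$, and then corrects the other blocks with a vector in $V_{s-1}$, which leaves the last block unchanged.

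Let $g^s$ stack the $g_{kj}$ for all $k$ and all $j\le s$. Call an expression *tangential* if its entries are linear combinations of first derivatives of $g^s$ along $V_{s-1}$, with constant coefficients that do not depend on the specifications.

By (4) at date $s-1$, any unit vector in a block $j<s$ of factor $k$ equals $A_k^{\mathrm T}v$ for some $v\in V_{s-1}$. By (2), the corresponding column of $H_{krj}$ is $\partial_vg_{kr}$. So $H_{krj}$ and its transpose $H_{kjr}$ are tangential whenever $j<s$ and $r\le s$.

**Current shocks.** On $V_s$, the first equation in (2) now reads

$$\nabla^2\Delta=\sum_k\sum_{r\ge s}A_{kr}H_{krr}A_{kr}^{\mathrm T}+\text{tangential terms}. \tag{5}$$

By A4, there is a linear map $\mathcal R_{ks}$ that sends $\sum_{l,r}A_{lr}\Sigma_{lr}A_{lr}^{\mathrm T}$ to $\Sigma_{ks}$. We extend it linearly to all complex matrices. Applying it to (5) shows that $H_{kss}-\mathcal R_{ks}\nabla^2\Delta$ is tangential.

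For $u\in V_s$ and $j\le s$, the second equation in (2) involves only blocks $H_{kjr}$ with $j,r\le s$, all of which have now been expressed. Let $v_1,\dots,v_d$ be an orthonormal basis of $V_{s-1}$. We obtain

$$\partial_ug^s=\sum_{\ell=1}^dB_\ell(u)\,\partial_{v_\ell}g^s+\mathcal C(u)\nabla^2\Delta\qquad\text{on }V_s,\text{ for all }u\in V_s. \tag{6}$$

The matrices $B_\ell(u)$ and the linear map $\mathcal C(u)$ are linear in $u$ and do not depend on the specifications.

Equation (6) is our identifying restriction. When $\Delta=0$, it propagates the equality $g^s=0$ from $V_{s-1}$ to $V_s$, by the following case of Holmgren's theorem.

**Lemma 2** *Let $g(x,z)\in\mathbb C^n$ be continuously differentiable on $[-\rho,\rho]^d\times[0,1]$, with*

$$\partial_zg=\sum_{\ell=1}^dB_\ell\,\partial_{x_\ell}g,\qquad g(x,0)=0,$$

*for constant matrices $B_\ell$. If $\rho>e\sum_\ell\|B_\ell\|$, then $g(0,1)=0$.*

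We can now state the main result.

**Theorem 3** *Let the loadings satisfy A3.*

*(i) Under A4, two specifications that satisfy A1 and A2 and give the same distribution of $Y$ give the same distribution of $X_k^S$ for every $k$.*

*(ii) If A4 fails, this conclusion fails, even for independent normal shocks.*

*(iii) If A2 is dropped from (i), the two characteristic functions of $X_k^S$ still agree near the origin. The two distributions then agree if one of them has $\mathbb Ee^{a|X_k^S|}<\infty$ for some $a>0$.*

Thus, under A2 and A3, replacing serial independence by the martingale property requires no stronger rank condition. Since the joint distribution of $X_k^S$ is identified, so is the conditional distribution of $\varepsilon_{ks}$ given its own history, for $s\le S$.

**Example 1 (continued)** In this model the equations decouple. Let $\kappa_P$ be the log characteristic function of $(P_1,\dots,P_T)$. On $V_s$, A1 gives $\partial_{s+1}\kappa_Y=\partial_{s+1}\kappa_P=\partial_s\kappa_P$. Therefore

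$$\kappa_P(t_1,\dots,t_{T-1},0)=\sum_{s=1}^{T-1}\int_0^{t_s}\partial_{s+1}\kappa_Y(t_1,\dots,t_{s-1},z,0,\dots,0)\,dz.$$

This iterates the formula of Li and Vuong (1998) and Schennach (2004). It relies on the forecast of $Y_{s+1}$ isolating one component. Theorem 3 needs no such property.

**Role of the assumptions.** The martingale property cannot be weakened to absence of serial correlation. In Example 1, let $Z$ be standard normal in $\mathbb R^T$, and let $Z'$ have independent centered Laplace entries with unit variance. Let $G$ be centered normal with covariance matrix $c[\min(j,r)]_{j,r}-I$, for $c$ large, and take the three vectors independent. The permanent-transitory pairs $(G+Z,Z')$ and $(G+Z',Z)$ have the same sum. Both have uncorrelated shocks and satisfy A2.

Nor can A3 simply be dropped. Take $K=1$ and $Y=(\varepsilon_1+\varepsilon_2,\varepsilon_1+\varepsilon_3)$, so that A4 holds with $S=3$. To the density of three independent centered Laplace shocks, add a small multiple of $\partial_3^2(\partial_1-\partial_2-\partial_3)\chi$, where $\chi\neq0$ is smooth with compact support. This preserves A1, A2 and the distribution of $Y$.

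### 2.3 Factors with identical loadings

Assumption A4 fails when two factors have the same loadings. They can still be separated if their volatilities persist at different rates. Consider one measurement per period,

$$Y_s=\varepsilon_{0s}+\varepsilon_{1s}+\dots+\varepsilon_{Ks},\qquad \mathbb E[\varepsilon_{k,s+1}^2\mid\varepsilon_{k1},\dots,\varepsilon_{ks}]=\omega_{ks}+\beta_k\varepsilon_{ks}^2, \tag{7}$$

where $0=\beta_0<\beta_1<\dots<\beta_K$. Factor $0$ is conditionally homoskedastic noise and may be absent. The number $K$ and the constants $\omega_{ks}$ and $\beta_k$ are unknown.

**Theorem 4** *Consider the specifications of (7) that satisfy A1 and A2, have $K\le\bar K$, and in which each $\varepsilon_{ks}$ with $k\ge1$ has a density that is positive near zero. Let $T\ge2\bar K+1$. Within this class, the distribution of $(Y_1,\dots,Y_T)$ determines $K$, the coefficients $\beta_k$, and the distribution of $(\varepsilon_{k1},\dots,\varepsilon_{k,T-K})$ for every $k=0,\dots,K$.*

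The shocks need not be Markov, and their higher conditional moments are unrestricted. Sentana and Fiorentini (2001) use heteroskedasticity to identify loadings. Here it identifies distributions, for any number of factors per measurement.

## 3 The estimator

We return to model (1) and observe $N$ independent copies of $Y$, with empirical characteristic function $\hat\varphi_Y$. Fix $M>0$ and a positive decreasing function $\underline g$. Let $\Theta$ be the set of specifications that satisfy A1 and

$$\mathbb E|X_k|^3\le M,\qquad |\varphi_k(\tau)|\ge\underline g(|\tau|)\quad\text{for all }k\text{ and }\tau.$$

For two characteristic functions on $\mathbb R^L$, define

$$D(\varphi,\tilde\varphi)^2=\int|\varphi(t)-\tilde\varphi(t)|^2(1+|t|)^{-L-1}dt.$$

The estimator is a measurable minimizer over $\Theta$ of

$$D\Big(\hat\varphi_Y,\ \prod_k\varphi_k(A_k^{\mathrm T}\,\cdot)\Big).$$

A minimizer exists because $\Theta$ is weakly compact and the criterion is continuous. We write $\hat F_k$ for the distribution of $X_k^S$ that it implies, and $F_k$ for the true one. The minimization is infinite-dimensional, and we do not study its numerical implementation.

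## 4 Asymptotic properties

A rate of convergence requires a quantitative version of Lemma 2. On a fixed domain, solutions of non-hyperbolic Cauchy problems may depend only logarithmically on the data (John, 1960). We avoid this loss because (6) holds on an entire subspace, so we can work on very wide slabs.

**Lemma 5** *Fix $a,b>0$, and let $\sum_\ell\|B_\ell\|\le b$ and $\Lambda\ge2$. Let $g(x,z)\in\mathbb C^n$ be continuously differentiable on $[-\Lambda-1,\Lambda+1]^d\times[0,4]$, and suppose that on this set*

$$|g|\le M_0,\qquad \Big|\partial_zg-\sum_\ell B_\ell\partial_{x_\ell}g\Big|\le\eta,\qquad |g(x,0)|\le\eta.$$

*Let $M_1$ bound the first derivatives of $g$ on the unit ball around $(0,1)$. Then*

$$|g(0,1)|\le C\big(\Lambda^{15(a+d+1)}\eta+\Lambda^{-a}M_0+\Lambda^{-1/(2n)}M_1\big),$$

*where $C$ depends only on $a$, $b$, $d$ and $n$.*

Applying the lemma date by date gives the next result, in which $W_1$ is the Wasserstein distance of order one.

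**Theorem 6** *Suppose that A3 and A4 hold and that the true specification belongs to $\Theta$.*

*(i) For every $k$, $W_1(\hat F_k,F_k)\to0$ almost surely.*

*(ii) If $\underline g(x)=c(1+x)^{-\beta}$ with $c,\beta>0$, there are $C,\vartheta>0$, depending only on the loadings, $S$, $M$, $c$ and $\beta$, such that*

$$\sup_\Theta\ \max_k\ \mathbb E\,W_1(\hat F_k,F_k)\le CN^{-\vartheta}.$$

Polynomial rates in ordinary smooth deconvolution therefore survive the loss of serial independence. By Lemma 1, part (ii) applies to GARCH shocks with Laplace innovations and nonrandom initial conditions. The exponent given by the proof is small and deteriorates with $S$.

## 5 Application to earnings dynamics

Consider first a cohort followed from labor market entry. Log earnings residuals are the sum of a random walk, an MA(1) component with coefficient $\theta\ne0$ and no pre-sample shock, and measurement error. The impulse responses $(1,1,1)$, $(1,\theta,0)$ and $(1,0,0)$ are linearly independent. Given $\theta$, and under A1 and A2, Example 2 and Theorem 3 identify the joint distribution of each of the three shock sequences up to date $T-2$. All three may be conditionally heteroskedastic.

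For workers first observed in mid-career, a moving average involves pre-sample shocks, which can violate A3. The persistent components remain identified.

**Corollary 7** *In Example 2, under A1 and A2, suppose that $Y+U$ is observed instead of $Y$. Let $U$ be independent of the factors, with finite variances, a zero-free characteristic function, and $\mathbb E[U_r\mid U_1,\dots,U_{r-q-1}]=0$ for all $r$, where $q$ is known. Suppose that A4 remains true when its equation is imposed only on the entries $(j,r)$ with $|j-r|>q$. Then the distributions of the $X_k^S$ and of $(U_1,\dots,U_S)$ are identified.*

With a random walk as the only factor, the condition holds for $S=T-q-1$. The process $U$ may be an MA($q$) driven by martingale differences, plus independent measurement error. This is the earnings process of Meghir and Pistaferri (2004). If its components are mutually independent and have zero-free characteristic functions, the distribution of the history of permanent shocks is identified without their ARCH specification.

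Lastly, add to Example 1 an independent measurement error that is i.i.d. over time, with mean zero, finite variance and a zero-free characteristic function. Autocovariances cannot distinguish it from the transitory shock. Their sum is a martingale difference sequence, so Theorem 3 identifies its distribution over $T-1$ periods. Suppose that the transitory shock is ARCH(1) as in (7), with a positive coefficient and a density that is positive near zero. For $T\ge4$, Theorem 4 then separates it from measurement error up to date $T-2$.

## 6 Conclusion

For independent martingale difference factors with zero-free characteristic functions, and under a timing condition, the rank condition that identifies variances also identifies joint distributions. In such models, independence of the shocks over time can be examined with the data instead of being imposed.

Three restrictions remain. The factors are independent of one another, so the volatility of one cannot respond to the shocks of another, and that version of Bonhomme and Robin's question is not addressed here. The conditional means of the components are linear. Finally, with pre-sample shocks, Corollary 7 recovers only the sum of the short-memory components. The optimal rate of convergence is also left open.

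# APPENDIX

## A Proof of Lemma 1

(i) Condition on $(\xi,\omega,c)$, and absorb $\xi_s$ into $\omega_s$ and $c_{sj}$. We show by induction on $s$ that

$$\mathbb E\exp\Big(\sum_{j\le s}(i\tau_j\varepsilon_j-\lambda_j\varepsilon_j^2)\Big)>0\qquad\text{for all }\tau_j\in\mathbb R,\ \lambda_j\ge0.$$

The case $s=0$ is trivial. Given the past, the expectation of $\exp(i\tau_s\varepsilon_s-\lambda_s\varepsilon_s^2)$ is $m(h_s)$, where

$$m(h)=(1+2\lambda_sh)^{-1/2}\exp\Big(-\frac{\tau_s^2}{2}\,\frac{h}{1+2\lambda_sh}\Big).$$

The first factor is completely monotone in $h$. So is the second, because $h/(1+2\lambda_sh)$ is nonnegative with a completely monotone derivative. Since $m(0)=1$, Bernstein's theorem gives $m(h)=\int e^{-yh}\nu(dy)$ for a probability measure $\nu$ on $[0,\infty)$.

Substituting for $h_s$ expresses the expectation at date $s$ as a positive mixture of expectations at date $s-1$, with $\lambda_j$ replaced by $\lambda_j+yc_{sj}$. These are positive by induction. Setting $\lambda=0$ and integrating over $(\xi,\omega,c)$ proves (i).

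(ii) On the event $\max_s\xi_s\le w\le1$, we have $\mathbb E[\varepsilon_s^2\mid\xi]\le Cw$ for all $s$, where we may take $C\ge1$. On this event the conditional characteristic function is at least $1-Cw|\tau|^2/2$. Off the event it is positive. Taking $w=C^{-1}(1+|\tau|)^{-2}$ gives $\varphi(\tau)\ge c_0w^\gamma/2$. ∎

## B Proof of Lemma 2

The result is classical. We give a direct proof by repeated averaging, a standard device (see Hörmander, 1983, sections 1.3 and 8.6).

Let $b=\sum_\ell\|B_\ell\|$ and fix an integer $m$. Let $\mathcal A$ average a function of $x$ over the cube of half-side $\rho/m$ centered at $x$. Then $|\partial_{x_\ell}\mathcal Af(x)|$ is at most $m/\rho$ times the supremum of $|f|$ on that cube.

For $0\le j\le m$, let $\mu_j(z)$ be the supremum of $|\mathcal A^jg(x,z)|$ over $|x|_\infty\le\rho(1-j/m)$. Each $\mathcal A^jg$ solves the same system as $g$ and vanishes at $z=0$. Hence

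$$\mu_j(z)\le\frac{bm}{\rho}\int_0^z\mu_{j-1}(y)\,dy.$$

Iterating gives

$$|\mathcal A^mg(0,1)|\le\frac{(bm/\rho)^m}{m!}\sup|g|\le\Big(\frac{eb}{\rho}\Big)^m\sup|g|\longrightarrow0.$$

On the other hand, $\mathcal A^mg(0,1)=\mathbb E\,g(\bar x_m,1)$, where $\bar x_m$ is the mean of $m$ independent uniform vectors on $[-\rho,\rho]^d$. By the law of large numbers, this converges to $g(0,1)$. ∎

## C Proofs of Theorem 3 and Corollary 7

**Theorem 3.** (i) Here $\Delta=0$. We show by induction that $g^s=0$ on $V_s$.

First, $g^s=0$ on $V_{s-1}$. The blocks $g_{kj}$ with $j<s$ vanish there by the induction hypothesis, which is empty when $s=1$. The blocks $g_{ks}$ vanish there by (3) at date $s-1$.

Now let $t\in V_s$, and set

$$g(x,z)=g^s\Big(\sum_\ell x_\ell v_\ell+zt\Big).$$

By (6) with $u=t$, this function solves the system of Lemma 2 with matrices $B_\ell(t)$ on all of $\mathbb R^d\times[0,1]$. It vanishes at $z=0$. Taking $\rho$ large gives $g^s(t)=g(0,1)=0$, which completes the induction.

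By (4) at date $S$, the function $\delta_k(\tau_1,\dots,\tau_S,0,\dots,0)$ has zero gradient everywhere. It is zero at the origin, so it vanishes identically. The two characteristic functions of $X_k^S$ are therefore equal.

(ii) Take matrices $\Sigma_{ks}$ that violate A4. Consider independent centered normal shocks with covariance matrices $I$ in one specification and $I+\alpha\Sigma_{ks}$ in the other, for small $\alpha>0$. Both satisfy A1 and A2 and give the same distribution of $Y$. They differ for some $X_k^S$.

(iii) All logarithms exist on a ball around the origin, and (3) and (6) hold there. Choose $C>0$ with $\sum_\ell\|B_\ell(t)\|\le C|t|$. In (i) we may take $\rho=3C|t|$, so the argument at $t$ uses only points of norm at most a fixed multiple of $|t|$. The induction thus gives $g^S=0$ near the origin in $V_S$.

The map in (4) is open, so the two characteristic functions of $X_k^S$ agree near the origin. If one distribution has an exponential moment, both have the same moments of all orders, and these moments determine the distribution. ∎

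**Corollary 7.** Take two specifications with the same distribution of $Y+U$. Then $\Delta=\tilde\kappa_U-\kappa_U$. Let $V_s$ consist of the vectors supported on the first $s$ periods. For $t\in V_s$ and $s\le j<r-q$, the assumption on $U$ gives

$$\mathbb E[U_re^{it^{\mathrm T}U}]=\mathbb E[U_jU_re^{it^{\mathrm T}U}]=0.$$

So entries $(j,r)$ and $(r,j)$ of $\nabla^2\Delta(t)$ vanish.

By the strengthened rank condition, $\mathcal R_{ks}$ can be chosen to use only entries with $|j-r|>q$. Before applying it to (5), set to zero all rows and columns with index below $s$. This leaves $\sum_k\sum_{r\ge s}A_{kr}H_{krr}A_{kr}^{\mathrm T}$ unchanged, and the combined map annihilates $\nabla^2\Delta(t)$.

Hence $H_{kss}$ is tangential, and (6) holds without its last term. The proof of Theorem 3(i) applies. The characteristic function of $(U_1,\dots,U_S)$ follows by division. ∎

## D Proof of Theorem 4

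Take two specifications in the class with the same distribution of $Y$.

(i) Let $\sigma_{ks}^2=\mathbb E\varepsilon_{ks}^2$. For $t$ supported on the first $s$ periods, define

$$G_{ks}(t)=-\frac{\partial_s^2\varphi_k(t)}{\varphi_k(t)}-\sigma_{ks}^2.$$

For $j\ge1$, A1 gives $\partial_{s+j}\varphi_k(t)=0$, so that

$$-\partial_{s+j}^2\kappa_k(t)=\frac{\mathbb E[\varepsilon_{k,s+j}^2e^{it^{\mathrm T}X_k}]}{\varphi_k(t)}.$$

By (7), the mean of $\varepsilon_{k,s+j}^2$ given the shocks of factor $k$ up to date $s$ is a constant plus $\beta_k^j\varepsilon_{ks}^2$. Therefore

$$\partial_{s+j}^2\kappa_Y(0)-\partial_{s+j}^2\kappa_Y(t)=\sum_{k=1}^K\beta_k^jG_{ks}(t),\qquad 1\le j\le T-s. \tag{8}$$

(ii) For $k\ge1$, $G_{k1}$ is not identically zero. Otherwise $\varepsilon_{k1}$ would have characteristic function $\cos(\sigma_{k1}t_1)$, and hence no density.

Subtract the two versions of (8) at $s=1$, for $j=1,\dots,2\bar K$. This gives a Vandermonde system with at most $2\bar K$ distinct nonzero nodes, so the function attached to each node vanishes. It follows that $K=\tilde K$ and $\beta_k=\tilde\beta_k$. Using (8) for $j=1,\dots,K$ then gives $G_{ks}=\tilde G_{ks}$ for all $k\ge1$ and $s\le T-K$.

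(iii) We next show that the variances agree. Fix such $k$ and $s$. Let $\phi,\tilde\phi$ be the two characteristic functions of $\varepsilon_{ks}$, and $f,\tilde f$ the two densities. Put $w=\phi'\tilde\phi-\phi\tilde\phi'$. Restricting $G_{ks}=\tilde G_{ks}$ to the $s$th axis gives

$$w'=(\tilde\sigma_{ks}^2-\sigma_{ks}^2)\,\phi\tilde\phi.$$

Multiply by $e^{-h^2z^2/2}$ and integrate over $z$. With $\gamma_h$ the density of $\mathcal N(0,h^2)$, we obtain

$$\int w(z)\,h^2z\,e^{-h^2z^2/2}dz=2\pi(\tilde\sigma_{ks}^2-\sigma_{ks}^2)\,(f*\tilde f*\gamma_h)(0).$$

The function $w$ is bounded, and it vanishes at infinity by the Riemann-Lebesgue lemma. So the left side tends to zero as $h\to0$.

On the right, $f*\tilde f\ge\min(f,1)*\tilde f$. The latter function is continuous, and it is positive at zero because both densities are positive near zero. Hence $(f*\tilde f*\gamma_h)(0)$ stays bounded away from zero as $h\to0$, and $\sigma_{ks}^2=\tilde\sigma_{ks}^2$.

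(iv) Fix $t_1,\dots,t_{s-1}$ and set the coordinates after $s$ to zero. As functions of $t_s$, both $\varphi_k$ and $\tilde\varphi_k$ solve the linear equation

$$y''=-(G_{ks}+\sigma_{ks}^2)\,y,$$

whose coefficient is continuous. At $t_s=0$, their values agree by induction on $s$, and their derivatives vanish by A1. They therefore coincide. This identifies factors $1,\dots,K$ up to date $T-K$. Factor $0$ follows by division. ∎

## E Proof of Lemma 5

(i) *A weighted inequality.* Let $P=\det(\partial_zI-\sum_\ell B_\ell\partial_{x_\ell})$. This is a scalar operator of order $n$ with constant coefficients, and it is monic in $\partial_z$. For $\lambda\ge1$, put $\phi(z)=\lambda(z-3)^2/2$ and $\|v\|_\lambda=\|e^\phi v\|_{L^2}$. We claim that

$$\|v\|_\lambda\le\|Pv\|_\lambda\qquad\text{for all smooth compactly supported }v. \tag{9}$$

This is a case of an inequality of Trèves (1959), and it has a short proof. For $v$ a function of $z$ alone and $\zeta\in\mathbb C$, put $y=e^\phi v$. Then

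$$e^\phi(\partial_z-\zeta)v=(y'-i\operatorname{Im}\zeta\,y)-(\phi'+\operatorname{Re}\zeta)y.$$

Keeping only the cross term in the square gives

$$\|(\partial_z-\zeta)v\|_\lambda^2\ge-\int(\phi'+\operatorname{Re}\zeta)(|y|^2)'dz=\lambda\|v\|_\lambda^2.$$

After a Fourier transform in $x$, $P$ is at each frequency a product of $n$ factors $\partial_z-\zeta$. Plancherel's identity yields (9).

(ii) *Smoothing.* Extend $g$ by zero to $z<0$. Let $u$ be its convolution with a standard mollifier of radius $h=\Lambda^{-1/(2n)}$. Then $u=0$ for $z\le-1$, and

$$|u(0,1)-g(0,1)|\le ChM_1. \tag{10}$$

Applying $\partial_z-\sum_\ell B_\ell\partial_{x_\ell}$ to the extension of $g$ gives a function bounded by $\eta$, plus a measure on $\{z=0\}$ with density $g(x,0)$. We mollify this identity and apply the adjugate matrix of operators, which has order $n-1$. On $\{|x|_\infty\le\Lambda,\ z\le3\}$, this gives

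$$|\partial^\alpha Pu|\le C_\alpha h^{-|\alpha|-n}\eta,\qquad |\partial^\alpha u|\le C_\alpha h^{-|\alpha|}M_0. \tag{11}$$

(iii) *Localization.* Let $\chi(x)$ be smooth, supported in $[-1,1]^d$, and equal to one on $[-1/2,1/2]^d$. Let $\chi_0(z)$ be smooth, equal to one for $z\le2$ and to zero for $z\ge3$. Let $m_j$ be the largest value of $\|v\|_\lambda$ among the functions

$$v=(\partial^\gamma\chi)(x/\Lambda)\,\chi_0(z)\,\partial^\alpha u,\qquad |\gamma|\le jn,\quad |\alpha|\le d+1+jn.$$

Their supports have volume at most $C\Lambda^d$, and $e^\phi\le e^{8\lambda}$ on them.

Apply (9) to $v$ and expand $Pv$ by Leibniz's rule. There are three kinds of terms.

- The term in which no derivative falls on a cutoff is controlled by the first bound in (11).
- Terms in which a derivative falls on $\chi_0$ are supported in $2\le z\le3$, where $e^\phi\le e^{\lambda/2}$. They are controlled by the second bound in (11).
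- The other terms carry a derivative of the cutoff in $x$. Their norms are at most $C_j\Lambda^{-1}m_{j+1}$.

Since $h^{-1}\le h^{-n}=\Lambda^{1/2}$, we obtain

$$m_j\le C_j\Lambda^{d+1+j/2}\big(e^{8\lambda}\eta+e^{\lambda/2}M_0\big)+C_j\Lambda^{-1}m_{j+1},$$

with $C_j$ independent of $\lambda$ and $\Lambda$. Also, (11) gives $m_J\le C_J\Lambda^{d+1+J/2}e^{8\lambda}M_0$ for any $J$. Iterating $J$ times,

$$m_0\le C_J\Lambda^{d+1}\big(e^{8\lambda}\eta+e^{\lambda/2}M_0+\Lambda^{-J/2}e^{8\lambda}M_0\big).$$

(iv) *Choice of constants.* On the ball of radius $1/2$ around $(0,1)$, both cutoffs equal one and $e^\phi\ge e^\lambda$. Sobolev's inequality gives $|u(0,1)|\le Ce^{-\lambda}m_0$.

Choose $\lambda$ so that $e^{\lambda/2}=\Lambda^{a+d+1}$, which implies $\lambda\ge1$, and fix $J\ge30(a+d+1)$. Then

$$|u(0,1)|\le C\big(\Lambda^{15(a+d+1)}\eta+\Lambda^{-a}M_0\big).$$

Together with (10), this proves the lemma. ∎

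## F Proof of Theorem 6

**Consistency.** The bound on third moments gives tightness and uniform integrability. The martingale property says that $\mathbb E[\varepsilon_{ks}f(\varepsilon_{k1},\dots,\varepsilon_{k,s-1})]=0$ for all bounded continuous $f$, so it passes to weak limits. The two bounds that define $\Theta$ do too. Thus $\Theta$ is weakly compact. The criterion is continuous by dominated convergence.

Let $\tilde\varphi_Y$ be the characteristic function of $Y$ at the estimate. By minimality,

$$D(\tilde\varphi_Y,\varphi_Y)\le2D(\hat\varphi_Y,\varphi_Y). \tag{12}$$

The right side tends to zero almost surely. So every limit point of the estimates gives the true distribution of $Y$, and hence the true $F_k$ by Theorem 3. Weak convergence with bounded third moments implies convergence in $W_1$.

**Rate.** Take two specifications in $\Theta$, and put $\epsilon=D(\varphi_Y,\tilde\varphi_Y)^{2/(L+6)}$. Call a function $F$ on a subspace *small* if, for every $a>0$, there are $b$ and $C$, independent of the two specifications, such that

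$$\sup_{|t|\le R}|F(t)|\le C(R^b\epsilon+R^{-a})\qquad\text{for all }R\ge2.$$

(i) *The Hessian $\nabla^2\Delta$ is small.* The function $F=\varphi_Y-\tilde\varphi_Y$ has bounded derivatives up to order three. On a unit ball centered at a point of norm at most $R$, its $L^2$ norm is at most $CR^{(L+1)/2}D(\varphi_Y,\tilde\varphi_Y)$. On that ball, the Gagliardo-Nirenberg inequality gives

$$\|F\|_{C^2}\le C\|F\|_{L^2}^{2/(L+6)}\|F\|_{C^3}^{1-2/(L+6)}\le CR\epsilon.$$

Both $|\varphi_Y(t)|$ and $|\tilde\varphi_Y(t)|$ are at least a constant times $(1+|t|)^{-K\beta}$. The claim follows from

$$\nabla^2\kappa_Y=\frac{\nabla^2\varphi_Y}{\varphi_Y}-\frac{\nabla\varphi_Y\nabla\varphi_Y^{\mathrm T}}{\varphi_Y^2}.$$

(ii) *For $s\le S$, $g^s$ is small on $V_s$.* By the induction hypothesis and (3), $g^s$ is small on $V_{s-1}$. The definition of $\Theta$ also gives

$$|g^s(t)|\le C(1+|t|)^\beta,\qquad |\nabla g^s(t)|\le C(1+|t|)^{2\beta}.$$

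Fix $a>0$ and $t\in V_s$ with $|t|\le R$. Let $n$ be the number of entries of $g^s$, and set

$$g(x,z)=g^s\Big(R\sum_\ell x_\ell v_\ell+zt\Big),\qquad \Lambda=R^{2n(a+1+2\beta)}.$$

By (6), $g$ solves the system with matrices $B_\ell(t)/R$, which are uniformly bounded, up to the error $\mathcal C(t)\nabla^2\Delta$.

We apply Lemma 5 with $a+2\beta$ in place of $a$. We may take $M_0\le C(R\Lambda)^\beta\le C\Lambda^{2\beta}$ and $M_1\le CR^{1+2\beta}$. With $p=15(a+2\beta+d+1)$, this gives

$$|g^s(t)|\le C(\Lambda^p\eta+R^{-a}).$$

All points involved have norm at most $CR\Lambda$, and $\|\mathcal C(t)\|\le CR$. Since $\nabla^2\Delta$ is small, and $g^s$ is small on $V_{s-1}$, for every $a'$ there is $b'$ such that we may take

$$\eta\le CR\big((R\Lambda)^{b'}\epsilon+(R\Lambda)^{-a'}\big).$$

Choosing $a'=p+a+1$ completes the induction, because $\Lambda$ is a fixed power of $R$.

(iii) *From characteristic functions to distributions.* The map in (4) has a linear right inverse. So the gradient of $\delta_k(\tau_1,\dots,\tau_S,0,\dots,0)$ is small, and by integration so is this function. The real parts of $\kappa_k$ and $\tilde\kappa_k$ are nonpositive, hence $|\varphi_k-\tilde\varphi_k|\le|\delta_k|$. The difference between the two characteristic functions of $X_k^S$ is therefore small.

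Let $m$ be the dimension of $X_k^S$. Convolve $F_k$ and $\tilde F_k$ with $\mathcal N(0,R^{-1}I)$, and call the resulting densities $f$ and $\tilde f$. Splitting $\int|x||f-\tilde f|\,dx$ at $|x|=R$ gives

$$W_1(F_k,\tilde F_k)\le CR^{-1/2}+CR^{m+1}\sup|f-\tilde f|.$$

By Fourier inversion,

$$\sup|f-\tilde f|\le CR^m(R^b\epsilon+R^{-a})+C\int_{|\tau|>R}e^{-|\tau|^2/(2R)}d\tau.$$

The last integral decreases faster than any power of $R$. With $a=2m+2$, we obtain $W_1(F_k,\tilde F_k)\le C(R^{b''}\epsilon+R^{-1/2})$ for some $b''>0$ and all $R\ge2$. Optimizing over $R$ gives, for some $\vartheta\in(0,1/2]$,

$$W_1(F_k,\tilde F_k)\le C\,D(\varphi_Y,\tilde\varphi_Y)^{2\vartheta}\qquad\text{uniformly on }\Theta\times\Theta. \tag{13}$$

(iv) Since $\mathbb E|\hat\varphi_Y(t)-\varphi_Y(t)|^2\le1/N$ for every $t$, we have $\mathbb E\,D(\hat\varphi_Y,\varphi_Y)^2\le C/N$. Combining (12), (13) and Jensen's inequality gives $\mathbb E\,W_1(\hat F_k,F_k)\le CN^{-\vartheta}$. ∎
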